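# An Exactly Solvable Latent Factor Model for Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latent factor priors generate a density by passing a uniform variable through a random function. So far their posteriors have been reached only by Markov chain or variational approximation. We show that the model is exactly solvable when the function is a Brownian motion. Without a residual, the prior is a law on continuous densities that uses no partition and can be centered at a prior guess. Its posterior has a closed form, and exact independent draws cost $O(n^2)$ operations each. Adding $r$ Laplace residuals gives densities with $2r$ continuous derivatives, and the solution remains polynomial in $n$. The posterior contracts at the minimax rate $n^{-\beta/(2\beta+1)}$, with no logarithmic factor, simultaneously for all $1/2<\beta\le 2r+1$. Once a predictor shares the latent factor, even approximate inference is NP-hard.

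## 1. INTRODUCTION

One would like a nonparametric prior to produce continuous densities, to be easy to center, to learn at the best possible rate, and to have a computable posterior. The last requirement is usually the one given up. The Dirichlet process (Ferguson, 1973) has an explicit posterior but is discrete, and smoothing it with a kernel turns the posterior into a sum over all partitions of the sample. Logistic Gaussian process priors also require approximate computation.

The established exact algorithms rest on partitions of the sample space, as in Pólya trees and their variants (Lavine, 1992; Hutter, 2009; Wong and Ma, 2010). Castillo and Mismer (2021) proved that a conjugate prior of this kind adapts to smoothness up to one, but its draws jump at the cell boundaries. Randrianarisoa (2020) reached higher smoothness, up to logarithmic factors, by averaging shifted trees, which does not preserve the conjugate update. Shen and Ghosal (2015) expressed posterior moments under spline priors as finite sums with exponentially many terms.

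Kundu and Dunson (2011) took another route. They wrote $y_i=\mu(x_i)+\epsilon_i$, with $x_i$ uniform and $\mu$ a Gaussian process, and studied support and consistency. Minimax rates up to logarithmic factors were then reported by Pati, Bhattacharya and Dunson (2011), Zhou et al. (2017) and Plummer et al. (2020). The model is conjugate given the $x_i$, but integrating them out has been considered intractable, as in other Gaussian process latent variable models (Titsias and Lawrence, 2010).

In this article we carry out that integration. If $\mu$ is a Brownian motion, the marginal likelihood is a sum over the $n!$ orders in which the path can visit the data. On a line this sum can be evaluated in one pass through the sorted sample (Theorem 1), and the pass can be extended to integrate out Laplace residuals (Theorem 2). The resulting posteriors are adaptive at the exact minimax rate (Theorem 3). We know of no earlier prior on continuous densities for which both an exact polynomial-time solution and adaptation have been proved. Theorem 4 shows that tractability ends in dimension two.

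Several ingredients are classical. The sum over orders is Kac's moment formula (see Fitzsimmons and Pitman, 1999), and Pitman (1999) studied Brownian motion sampled at uniform times. The auxiliary gamma variable is that of James, Lijoi and Prünster (2009). Building a permutation by inserting values in increasing order is due to Françon and Viennot (1979), and Anwar (2026) gives polynomial algorithms for permanents and Hamiltonian cycle sums of structured matrices. The closest statistical relatives are permanental point processes (McCullagh and Møller, 2006) and computable filters for square-root diffusions (Boel and Beneš, 1980; Papaspiliopoulos and Ruggiero, 2014).

## 2. DENSITY ESTIMATION

### 2.1. Model Specification

We first take the sample space to be $[0,1]$. Let $\Psi(v)$ be the distance from $v\in\mathbb R$ to the nearest even integer, so that $\Psi$ folds the line onto $[0,1]$. Fix an integer $r\ge0$ and let

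$$y_i=\Psi\{\mu(x_i)+\epsilon_i\},\qquad \mu(x)=\xi+W(Tx),\qquad x_i\sim\mathrm{Uniform}(0,1).\tag{1}$$

Here $W$ is a standard Brownian motion, $\xi$ is uniform on $(0,1)$, and $\epsilon_i$ is $\sigma$ times a sum of $r$ standard Laplace variables, all independent. Given $(\xi,T)$, the transfer function $\mu$ is a Gaussian process with covariance $T\min(x,x')$. When $r=0$ there is no residual and we set $\sigma=0$.

The process $B_t=\Psi(\xi+W_t)$ is a stationary reflected Brownian motion. Its occupation measure up to time $t$ has a continuous density $L_t$, the local time. Identify functions on $[0,1]$ with their even 2-periodic extensions, and let $K$ be convolution with the law of $\epsilon_i$. The density of $y_i$ given the parameters is

$$f=Kg,\qquad g=L_T/T.\tag{2}$$

In the basis $e_0=1$, $e_k(z)=\sqrt2\cos(\pi kz)$, we have $Ke_k=e_k/w_k$ with $w_k=(1+\sigma^2\pi^2k^2)^r$. Thus $K^{-1}=(1-\sigma^2d^2/dz^2)^r$, and $f$ has $2r$ continuous derivatives. For $r\ge1$ we write $k_\sigma(y,z)$ for the kernel of $K$ on $[0,1]^2$.

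### 2.2. Prior Specification

Let $T$ be exponential with rate $\lambda$. For $r\ge1$, independently let $\sigma=2^{-j}$ with probability proportional to $e^{-j^2}$, $j\ge0$. This defines a prior $\Pi$ that depends on neither the sample size nor the smoothness of the truth.

By stationarity the prior mean of $f$ is uniform. For data on $\mathbb R$ with a positive prior guess $f_*$, apply (1) after transforming the data by the distribution function $F_*$. The prior mean on the original scale is then exactly $f_*$, and $L_1$ distances are unchanged.

The parameter $T$ acts like the precision of a Dirichlet process. As $T\to\infty$ the prior concentrates at the guess, and as $T\to0$ the density $g$ collapses to a random point mass.

## 3. THEORETICAL PROPERTIES

For $s>0$ put $\kappa=\sqrt{2s}$. If $p_t$ is the transition density of $B$, its Green function is

$$G_s(z,z')=\int_0^\infty e^{-st}p_t(z,z')\,dt=a(z\wedge z')\,b(z\vee z'),\tag{3}$$

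where $a(z)=\{2/(\kappa\sinh\kappa)\}^{1/2}\cosh(\kappa z)$ and $b(z)=a(1-z)$. Summing over all orderings $\omega$ of $\{1,\dots,n\}$, define

$$H_s(y)=\sum_\omega\prod_{j=1}^{n-1}G_s(y_{\omega(j)},y_{\omega(j+1)}).\tag{4}$$

Let $m(y)=E\prod_if(y_i)$ be the marginal likelihood. We add an auxiliary variable $u\mid T\sim\mathrm{Ga}(n,T)$, with rate $T$, and write $s=\lambda+u$. Operation counts refer to real arithmetic, with elementary functions and draws from standard univariate laws at unit cost.

**Theorem 1.** *Let $r=0$ and let the data have range $R>0$.*

*(i) The marginal likelihood is*

$$m(y)=\frac{\lambda}{(n-1)!}\int_0^\infty u^{n-1}s^{-2}H_s(y)\,du,\tag{5}$$

*and the posterior density of $u$ is proportional to the integrand. Given $u$, the ordering of $x_1,\dots,x_n$ has posterior probability proportional to its term in (4). Given both, the $n+1$ pieces into which the times $Tx_i$ cut the path $B$ are independent, with the laws in Steps 3 and 4 of Section 5.*

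*(ii) $H_s(y)$ can be computed exactly in $O(n^2)$ operations.*

*(iii) After $O\{n^3\log(n/R)\}$ preliminary operations, exact independent draws of $(T,x_1,\dots,x_n)$ from the posterior cost $O(n^2)$ expected operations each.*

Every posterior moment of the density is therefore explicit, since
$$E\{f(v_1)\cdots f(v_q)\mid y\}=m(y,v_1,\dots,v_q)/m(y).$$
Formula (5) and part (ii) use only stationarity, the Markov property and the product form (3). They hold equally for a Gaussian process with exponential covariance on the whole line, with densities taken relative to its stationary law.

With a residual, the positions $z_i=B_{Tx_i}$ are unobserved and even their order is unknown. They can still be integrated out.

**Theorem 2.** *Let $r\ge1$. Given $\sigma$, formula (5) holds with $H_s(y)$ replaced by*

$$H_{s,\sigma}(y)=\int_{[0,1]^n}H_s(z)\prod_{i=1}^nk_\sigma(y_i,z_i)\,dz .$$

*This integral can be computed exactly in $O(n^{4r+5})$ operations. So can the posterior distribution function of $z_i$ given $(u,\sigma,z_1,\dots,z_{i-1})$. The full marginal likelihood can be computed to relative error $\eta$ in time polynomial in $n$ and $1/\eta$. If $\sigma$ and $\lambda$ are instead supplied as inputs, the time is also polynomial in $1/\sigma$ and $|\log\lambda|$.*

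Exact computation costs nothing in the rate of convergence. Suppose the data are drawn independently from a density $f_0$ with coefficients $\theta_k=\int f_0e_k$.

**Theorem 3.** *Assume one of the following.*

*(a) $f_0$ is bounded away from zero and $\sum_kk^{2\beta}\theta_k^2<\infty$ for some $1/2<\beta\le2r+1$.*

*(b) $r=0$, $\beta=1$, and $\sqrt{f_0}$ is absolutely continuous with square integrable derivative.*

*Then there is a constant $C_*$ such that, in probability,*

$$\Pi\big(\|f-f_0\|_1>C_*n^{-\beta/(2\beta+1)}\mid y_1,\dots,y_n\big)\to0 .$$

This is the minimax rate for Sobolev smoothness $\beta$. The summability condition in (a) defines the ordinary Sobolev space when $\beta<3/2$. For larger $\beta$ it also constrains odd derivatives at the endpoints.

Condition (b) is finite Fisher information, and it allows $f_0$ to vanish on intervals. With a Cauchy guess $f_*$ it holds, for example, for every finite normal mixture on $\mathbb R$. The quadratic-time posterior therefore attains $n^{-1/3}$ without any positivity assumption.

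Earlier proofs for latent factor priors place $\mu$ uniformly close to a quantile function. That cannot work here, because local time is not a continuous function of the path in the uniform norm. We work directly with the law of the local time.

## 4. SINGLE FACTOR DENSITY REGRESSION

Kundu and Dunson model a response and a predictor jointly by letting them share $x_i$. Accordingly, let $y_i\in[0,1]^2$ hold both variables. Each coordinate follows (1), with its own $\xi$, $W$ and residuals, and with common $T$ and $x_i$. The residuals have a given scale $\sigma$ and are either normal or sums of $r\ge1$ Laplace variables.

**Theorem 4.** *Take $\lambda=n^6/2$ and $\sigma=n^{-6}$ in the bivariate model. It is NP-hard to approximate $m(y)$ within a factor $2^n$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the ordering of the latent variables within total variation $1/4$ of its posterior law for every data set.*

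With the same hyperparameters and Laplace residuals, the univariate marginal likelihood is computed in polynomial time by Theorem 2. The difference is geometric. The sum over orders is the partition function of a travelling salesman problem, which is easy on a line and hard in the plane. The link between latent curves and that problem goes back to Durbin and Willshaw (1987).

## 5. POSTERIOR COMPUTATION

We describe the case $r=0$. Sort the data as $y_{(1)}\le\dots\le y_{(n)}$. Let $\mathbf M(z)$ be the sparse matrix, indexed by states $(k,l)$ with $0\le k\le n$ and $l\in\{0,1,2\}$, whose entries are as follows.

| From $(k,l)$ to | Entry |
|---|---|
| $(k+1,\,l)$ | $(k+1-l)\,a(z)^2$ |
| $(k,\,l)$ | $(2k-l)\,a(z)b(z)$ |
| $(k-1,\,l)$ | $(k-1)\,b(z)^2$ |
| $(k+1,\,l+1)$ | $(2-l)\,a(z)$ |
| $(k,\,l+1)$ | $(2-l)\,b(z)$ |

The only state with $k=0$ is $(0,0)$, and from it the entries involving $b$ are omitted. The Appendix shows that, for $n\ge2$,

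$$H_s(y)=\big[\mathbf M(y_{(1)})\cdots\mathbf M(y_{(n)})\big]_{(0,0),(1,2)}.\tag{6}$$

One pass through the following steps gives one posterior draw.

*Step 1:* Draw $u$ from the integrand of (5), using the rejection sampler in the Appendix.

*Step 2:* Compute the partial products in (6), starting from state $(0,0)$. Sample a sequence of states backwards from $(1,2)$, as in a hidden Markov model. The integer factor of each entry counts the ways of inserting the next observation into the ordering, as described in the Appendix. Choose among them uniformly to obtain $\omega$.

*Step 3:* Draw $d_0$ and $d_n$ from the exponential law with rate $s$. For $1\le j<n$, draw $v_j$ from $\{\pm y_{\omega(j+1)}\}+2\mathbb Z$ with probability proportional to $\exp(-\kappa|v_j-y_{\omega(j)}|)$. Then draw $d_j$ from the generalized inverse Gaussian density proportional to
$$d^{-1/2}\exp\{-sd-(v_j-y_{\omega(j)})^2/(2d)\}.$$
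Set $T=\sum_jd_j$ and $x_{\omega(j)}=(d_0+\dots+d_{j-1})/T$.

*Step 4:* For $1\le j<n$, the $j$th piece of $B$ is a Brownian bridge of duration $d_j$ from $y_{\omega(j)}$ to $v_j$, folded by $\Psi$. The end pieces are folded Brownian motions, run backwards from $y_{\omega(1)}$ for time $d_0$ and forwards from $y_{\omega(n)}$ for time $d_n$. The density $f$ is the normalized local time of this path.

For $r\ge1$ and given $(u,\sigma)$, first draw $z_1,\dots,z_n$ from the distribution functions of Theorem 2, and then apply Steps 2–4 to $z$.

## 6. DISCUSSION

With a Brownian transfer function, the latent factor construction gives continuous densities, exact centering, optimal adaptation and an explicit posterior. The results have limits. For $r\ge1$ the polynomial in Theorem 2 has high degree, so only $r=0$ is ready for routine use. The exact solution does not cover normal residuals or the squared exponential covariance. Theorem 4 concerns worst-case data, and leaves open whether typical bivariate samples are easier.

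## APPENDIX: PROOF OF RESULTS

**Proof of Theorem 1:**

(i) Let $\omega$ order the $x_i$, and let $d_0,\dots,d_n$ be the lengths of the intervals into which the $Tx_i$ cut $[0,T]$. The density of $(\omega,d)$ is $\lambda e^{-\lambda T}T^{-n}$, with $T=\sum_jd_j$. Multiplying by the conditional densities of $u$ and $y$ gives

$$\frac{\lambda u^{n-1}}{(n-1)!}\,e^{-sd_0}e^{-sd_n}\prod_{j=1}^{n-1}e^{-sd_j}p_{d_j}(y_{\omega(j)},y_{\omega(j+1)}).\tag{7}$$

Integrating over $d$ gives (5) and the laws of $u$ and $\omega$. That (5) equals $E\prod_if(y_i)$ at every $y$, ties included, is Kac's formula $\int_0^\infty e^{-st}E\prod_iL_t(y_i)\,dt=s^{-2}H_s(y)$.

Expression (7) factorizes over $j$, so the pieces are independent by the Markov property. Also $p_d(z,z')$ is the sum of the $N(z,d)$ density over $\{\pm z'\}+2\mathbb Z$, and the Laplace transform in $d$ of the term at $v$ is $\kappa^{-1}e^{-\kappa|v-z|}$. This gives Steps 3 and 4, with reversibility used for the first piece.

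(ii) Build an ordering by inserting $y_{(1)},y_{(2)},\dots$ in turn. At each stage the inserted points form $k$ maximal runs of consecutive positions, and they occupy $l$ of the two end positions. The remaining positions form $k+1-l$ nonempty gaps.

The next point $z$ enters one gap and splits it into two parts, each declared empty or nonempty. Orderings correspond bijectively to sequences of $n$ such choices that leave no gap, that is, that end in state $(1,2)$.

By (3), $z$ contributes a factor $b(z)$ for each neighbor already inserted and a factor $a(z)$ for each neighbor still to come. Suppose $k\ge1$.

- Each of the $k-1$ interior gaps offers one choice of weight $a^2$, two of weight $ab$ and one of weight $b^2$.
- Each of the $2-l$ end gaps offers one choice each of weights $a^2$, $ab$, $a$ and $b$. The last two occupy an end position.

The initial gap offers $a^2$ once and $a$ twice. Adding these gives the table and proves (6). Each multiplication of a row vector by $\mathbf M$ costs $O(n)$ operations.

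(iii) Only Step 1 remains. Put $Z(u)=s^{-2}H_s(y)$ and $\kappa_0=\sqrt{2\lambda}$. From (3),
$$-1-2/\kappa\le\partial_\kappa\log G_s(z,z')\le-|z-z'|.$$
Every ordering has total length at least $R$, so

$$-n(1+4/\kappa)\le\partial_\kappa\log Z\le-R.\tag{8}$$

Let $u_j=2^{j/n}/n$. Let $J\ge0$ be the first index at which the corresponding value $\bar\kappa$ of $\kappa$ exceeds $2\kappa_0+(6n+2)/R$. Then $J=O\{n\log(n/R)\}$. We bound the target $u^{n-1}Z(u)$ in three regions.

On $[0,u_0]$ use $u^{n-1}Z(0)$. By (8) this is within a factor $C(\lambda)$ of the target.

On $[u_j,u_{j+1}]$, $0\le j<J$, use $u^{n-1}Z(u_j)$. Its mass is $Z(u_j)u_j^n/n$, at most twice the target mass of $[u_{j-1},u_j]$.

In the variable $\kappa$, the target is proportional to $\kappa(\kappa^2-\kappa_0^2)^{n-1}Z$. For $\kappa\ge\bar\kappa-2/R$ its logarithmic derivative is at most $3n/\kappa-R\le-R/2$. Beyond $\bar\kappa$ we therefore use an exponential envelope of rate $R/2$, whose mass is at most the target mass of $[\bar\kappa-2/R,\bar\kappa]$.

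The acceptance probability is at least $1/\{C(\lambda)+3\}$. Building the envelope takes $J+2$ evaluations of (6), and each proposal takes one. ∎

**Proof of Theorem 2:**

The formula follows by integrating (7), written for $z$, against the kernels.

The density of $\epsilon_i$ is $e^{-|t|/\sigma}$ times a polynomial in $|t|$ of degree $r-1$. Summing over reflections, which involves only geometric series and their derivatives, gives

$$k_\sigma(y_i,z)=\sum_{c=1}^{2r}\big\{\alpha^-_{ic}1(z<y_i)+\alpha^+_{ic}1(z\ge y_i)\big\}\varphi_c(z),\tag{9}$$

where the $\varphi_c$ are the functions $z^le^{\pm z/\sigma}$, $0\le l<r$. By (6), $H_{s,\sigma}(y)$ is the $\{(0,0),(1,2)\}$ entry of

$$\int_{t_1<\dots<t_n}\mathbf M(t_1)\cdots\mathbf M(t_n)\sum_{\omega}\prod_ik_\sigma(y_i,t_{\omega(i)})\,dt.\tag{10}$$

After expanding by (9), a term matches each observation to a latent position and gives the pair a type $c$.

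Sweep $t$ from 0 to 1. Let $p_c$ count the positions of type $c$ already passed whose observations lie ahead. Let $q_c$ count the observations of type $c$ already passed whose positions lie ahead. Let the row vector $V_{p,q}(t)$ be the total weight accumulated with these counts. Initially $V_{0,0}$ is the unit vector at state $(0,0)$ and all other vectors vanish.

A new position either waits or is matched to a waiting observation. So between observations

$$V_{p,q}'(t)=\sum_c\varphi_c(t)\big\{V_{p-1_c,q}(t)+(q_c+1)V_{p,q+1_c}(t)\big\}\mathbf M(t),\tag{11}$$

where $1_c$ is a unit vector and terms with a negative index vanish. Likewise, at $y_i$,

$$V_{p,q}\leftarrow\sum_c\big\{\alpha^-_{ic}(p_c+1)V_{p+1_c,q}+\alpha^+_{ic}V_{p,q-1_c}\big\}.$$

The integer factors count the possible partners, so each matching occurs exactly once. Hence the required entry of (10) is the $(1,2)$ coordinate of $V_{0,0}$ at the end of the sweep.

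After $i$ observations, the number of positions placed is $i+|p|-|q|$. We discard states in which it exceeds $n$. It is smaller by one on the right side of (11), so (11) is solved by successive integration.

Between consecutive observations, every coordinate is a combination of the $O(n^3)$ functions
$$t^l\exp\{(j\kappa+j'/\sigma)t\},\qquad l\le rn,\quad |j|\le2n,\quad |j'|\le n.$$
Such a combination is integrated exactly in $O(n^3)$ operations. There are $O(n^{4r+1})$ coordinates and $n+1$ intervals, which gives the count.

To condition on a position $z_j$, omit $y_j$ and multiply by $\mathbf M(z_j)$ when the sweep reaches it. The function $k_\sigma(y_i,z)1(z\le v)$ has the form (9) with breakpoint $v$, or is a difference of two functions of that form. This gives the distribution functions.

Finally, $ce^{-1/\sigma}\le k_\sigma\le C/\sigma$ for $\sigma\le1$. Thus the term $\sigma=1$ contributes at least $c_1^n$ to $m(y)$, while an event on which $\sigma=2^{-j}$ contributes at most $(C2^j)^n$ times its prior probability. The prior probability that $u\notin[1/U,U]$ is at most $(n\lambda+1/\lambda)/U$. At relative cost $\eta$ we may therefore truncate $j$ and $|\log u|$ at polynomial values.

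Since $s^{-2}H_{s,\sigma}$ decreases in $u$, replacing it by its left endpoint value on a geometric grid of ratio $1+\eta/n$ costs a further factor of at most $e^\eta$. This follows by comparing each cell with the preceding one, as in Theorem 1(iii). For a given $\sigma$, use $m(y)\ge(ce^{-1/\sigma})^n$ instead. ∎

**Proof of Theorem 3:**

We follow the testing method of Ghosal, Ghosh and van der Vaart (2000). As in Rousseau and Szabó (2017), hyperparameters that undersmooth are excluded through upper bounds on prior mass. Constants may depend on $f_0,\beta,r,\lambda$. Write $L=L_T$, so that $T=\int L$.

*The law of the local time.* The prior law of $L$ is $\lambda e^{-\lambda\int L}\nu(dL)$, where $\nu=\int_0^\infty P(L_t\in\cdot)\,dt$. A squared Bessel process of dimension $d$ solves $dL=d\,dz+2\sqrt L\,d\widetilde W$. We use the two Ray–Knight theorems (Revuz and Yor, 1999, Section XI.2).

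- Start a Brownian motion at $\xi$ and stop it on hitting $\zeta$. Its local time, read from $\zeta$ towards $\xi$, is a squared Bessel process started at 0, of dimension 2 as far as $\xi$ and 0 beyond.
- Start it at $\zeta$ and stop it when the local time there reaches $\ell$. The local times on the two sides of $\zeta$ are independent squared Bessel processes of dimension 0 started at $\ell$.

Both apply to $B$, which has the law of a Brownian motion with the time spent outside $[0,1]$ deleted. For sums of independent squared Bessel processes, dimensions and starting values add. Since $dt=\int d_tL_t(\zeta)\,d\zeta$, we obtain

$$\nu=\int_0^1\!\int_0^1\!\int_0^\infty Q_{\xi,\zeta,\ell}\;d\ell\,d\xi\,d\zeta.\tag{12}$$

Here $Q_{\xi,\zeta,\ell}$ is the law of the local time of $B$, started at $\xi$, when its value at $\zeta$ reaches $\ell$. Under it, $L$ evolves independently in the two directions from $L(\zeta)=\ell$, with dimension 2 between $\zeta$ and $\xi$ and dimension 0 elsewhere.

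Let $\mathbb W$ be Wiener measure on $C[0,1]$ with Lebesgue initial distribution. Under $\mathbb W$ the cosine coefficients are independent. The zeroth has Lebesgue distribution and the $k$th is $N\{0,(\pi k)^{-2}\}$.

The process $\psi=\sqrt L$ has drift $c/\psi$ with $c=\pm1/2$. On positive paths, its Girsanov factor from $z$ to $z'$ is $\{\psi(z')/\psi(z)\}^c\exp\{\frac12(c-c^2)|\int_z^{z'}\psi^{-2}|\}$. Using $d\ell=2\psi(\zeta)\,d\psi(\zeta)$, we find on positive paths

$$\frac{d\nu}{d\mathbb W}=\iint\frac{2\psi(\xi)\psi(\zeta)}{\{\psi(0)\psi(1)\}^{1/2}}\exp\Big\{-\frac38\int_0^1\psi^{-2}+\frac12\Big|\int_\xi^\zeta\psi^{-2}\Big|\Big\}d\xi\,d\zeta\ \ge\ \frac{(\min\psi)^2}{\max\psi}\,e^{-1/(\min\psi)^2}.\tag{13}$$

**Lemma 1.** *For all large integers $N$, $\ \Pi\{\int(f-f_0)^2/f\le CN^{-2\beta}\}\ge e^{-CN}$.*

*Proof.* Under (b), put $\psi^*=\sqrt{Nf_0}+2N^{-1/2}$. The Cameron–Martin theorem and the bound $P(\|W\|_\infty\le x)\ge ce^{-C/x^2}$ give
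$$\mathbb W(\|\psi-\psi^*\|_\infty\le N^{-1/2})\ge e^{-CN}.$$
On this set $\min\psi\ge N^{-1/2}$ and $1\le T/N\le(1+3/N)^2$. By (13) its prior mass is at least $e^{-CN}$. On it $f_0/f\le16$ and $\|\sqrt f-\sqrt{f_0}\|_2\le6/N$, which proves the claim.

Under (a), put $\gamma=(2\beta-1)/(4r+1)\in(0,1]$ and $\tau=N^{\gamma/2}$. If $r\ge1$, take a dyadic $\sigma$ between $\sigma_0N^{\gamma-1}/2$ and $\sigma_0N^{\gamma-1}$, where $\sigma_0$ is a small constant. Then

$$\tau(1+\sigma N)^{2r}\asymp N^{\beta-1/2}.\tag{14}$$

Let $P$ be the projection onto the span of $e_0,\dots,e_{N-1}$, and let $g_0=K^{-1}Pf_0$. The logarithm of $k^{2-2\beta}w_k^2$ is convex in $\log k$, so its maximum over $1\le k\le N$ is at an endpoint. With (14) this gives $\|g_0'\|_2^2\le CN/\tau^2$.

If $r=0$, then $g_0\to f_0$ uniformly. If $r\ge1$, use $(w_k-1)^2\le C\{\min(1,\sigma k)+(\sigma k)^{4r}\}$ and $\sigma\le\sigma_0k^{\gamma-1}$ for $k<N$. The Cauchy–Schwarz inequality gives

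$$\|g_0-f_0\|_\infty^2\le C\sum_{k\ge1}k^{-2\beta}\min(1,\sigma_0k)+C\sigma_0^{4r}\sum_{k\ge1}k^{-1-\gamma}+o(1).$$

We can thus fix $\sigma_0$ so that $c\le g_0\le C$ for large $N$.

Let $\psi^*=\tau\sqrt{g_0}$ and $p_0=P\psi^*$. Then $\|(\psi^*)'\|_2^2\le CN$, and hence
$$\|p_0'\|_2^2\le CN,\qquad\|p_0-\psi^*\|_2\le CN^{-1/2},\qquad\|p_0-\psi^*\|_\infty\le C.$$

Write $\psi=p_0+\delta+q$ with $q=(I-P)\psi$. For large $N$, the Gaussian tail $q$ satisfies $\|q\|_2\le N^{-1/2}$ and $\|q\|_\infty\le1$ with probability at least $1/2$. Fix such a $q$, and consider

$$\Phi(\delta)=P\{(p_0+\delta+q)^2\}$$

on the $N$-dimensional ball $\|\delta\|_2\le AN^{-1/2}$. There $\|\delta\|_\infty\le\sqrt2A$. As $\tau\to\infty$, for large $N$ we have $c_1\tau\le\psi\le C_1\tau$, with $c_1,C_1$ not depending on $A$.

The map $\Phi$ is the gradient of $\frac13\int\psi^3$. Its derivative $2P\psi P$ has eigenvalues in $[2c_1\tau,2C_1\tau]$. Its image therefore contains every $v$ with $\|v-\Phi(0)\|_2<2c_1\tau AN^{-1/2}$: the minimum of $\frac13\int\psi^3-\langle v,\delta\rangle$ over the ball cannot lie on the boundary, where the outward derivative is positive.

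Also $\|\Phi(0)-\tau^2g_0\|_2\le C\tau N^{-1/2}$. For a large fixed $A$, the image thus contains $\tau^2g_0+E$, where

$$E=\Big\{\sum_{k<N}v_ke_k:\ |v_k|\le\frac\tau N\Big(\frac{k+1}N\Big)^{2r}\Big\}.$$

This box has volume at least $(2\tau/N)^Ne^{-2rN}$. The Jacobian of $\Phi$ is at most $(2C_1\tau)^N$, so the preimage has volume at least $(CN)^{-N}$. On it $\|(p_0+\delta)'\|_2^2\le CN$, so the $\mathbb W$-density of $P\psi$ is at least $(N-1)!\,e^{-CN}$.

The paths just described therefore have $\mathbb W$-measure at least $e^{-CN}$. The same bound holds for their prior mass, by (13), because $T\le C\tau^2\le CN$ and the chosen $\sigma$ has probability at least $e^{-C\log^2N}$.

For these paths $\|L-\tau^2g_0\|_2\le C\tau N^{-1/2}$, which controls the frequencies $k\ge N$. For $k<N$ use the box and the inequality $(k+1)(1+\sigma N)/N\le2(1+\sigma k)$. Together with (14), these give

$$\|\tau^{-2}KL-Pf_0\|_2\le C\tau^{-1}N^{-1/2}(1+\sigma N)^{-2r}\le CN^{-\beta}.$$

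The zeroth coefficient shows that $|T/\tau^2-1|\le CN^{-\beta}$. Hence $\|f-f_0\|_2\le CN^{-\beta}$. Since $f\ge\min L/T\ge c$, the lemma follows. ∎

*Cells.* A cell is an event $\mathcal C$ on which $\sigma$ is fixed and $t\le T<2t$, with $t$ an integer power of 2. For real $N\ge1$ put

$$\rho(N)=(1+\sigma N)^{-2r}(1+tN)^{-1/2}.$$

Constants below do not depend on the cell.

Fix a smooth even function $v$ with values in $[0,1]$, equal to 1 on $[-1,1]$ and to 0 outside $[-2,2]$. Let $S_Me_k=v(k/M)e_k$ and $\Delta_M=S_M-S_{M/2}$. These are convolutions with rescaled Schwartz functions. The inequalities of Bernstein and Bohr (DeVore and Lorentz, 1993) give

$$\|K^{-1}S_Nh\|_1\le C(1+\sigma N)^{2r}\|h\|_1,\qquad\|Kh\|_1\le C(1+\sigma M)^{-2r}\|h\|_1,\tag{15}$$

the second for $h$ with no frequency below $M/2$. For the second, combine $\|Kh\|_1\le\|h\|_1$, $\|Kh\|_1\le CM^{-2r}\|(Kh)^{(2r)}\|_1$ and $\sigma^{2r}\|(Kh)^{(2r)}\|_1\le2^r\|h\|_1$.

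**Lemma 2.** *For each cell and each $N\ge1$ there is an event $\mathcal E_N$, determined by $g$, with $\Pi(\mathcal C\setminus\mathcal E_N)\le Ce^{-N}$. On it $\|g-S_Ng\|_1\le C(1+tN)^{-1/2}$. The densities $f$ arising from $\mathcal C\cap\mathcal E_N$ are covered by $e^{CN}$ balls of $L_1$ radius $C\rho(N)$.*

*Proof.* Let $M$ range over the numbers $2^jN>1/2$, $j\in\mathbb Z$. Let $\mathcal E_N$ be the event that

$$\|g-S_Ng\|_1\le C(1+tN)^{-1/2},\qquad\|\Delta_Mg\|_1\le C\frac NM(1+tN)^{-1/2}\quad(M\le N).\tag{16}$$

This is automatic if $tN<1$, so suppose $tN\ge1$.

The range of $\Delta_M$ has dimension at most $2M$. A $1/2$-net of its dual unit ball gives at most $5^{2M}$ functions $h$ with $\|h\|_\infty\le1$ and $\|\Delta_Mg\|_1\le2\max_h\langle\Delta_Mh,g\rangle$. For each $h$, let $U$ be the mean-zero periodic solution of $U''=\Delta_Mh$. Then $\|U\|_\infty\le CM^{-2}$ and $\|U'\|_\infty\le CM^{-1}$. Itô's formula gives

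$$T\langle\Delta_Mh,g\rangle=2U(\xi+W_T)-2U(\xi)-2\int_0^TU'(\xi+W)\,dW .$$

Given $T$, the stochastic integral exceeds $CM^{-1}\{T(M+N)\}^{1/2}$ in absolute value with probability at most $e^{-4M-N}$. The boundary terms are no larger, since $tN\ge1$. Outside probability $Ce^{-N}$ we thus have $\|\Delta_Mg\|_1\le CM^{-1}\{(M+N)/t\}^{1/2}$ for all $M$. This implies (16).

By (15) and (16), $\|K(g-S_Ng)\|_1\le C\rho(N)$, and $\|K\Delta_Mg\|_1\le C(N/M)^{2r+1}\rho(N)$ for $M\le N$. Since $S_Ng=1+\sum_{M\le N}\Delta_Mg$, it suffices to cover the $M$th piece to accuracy $(M/N)\rho(N)$. The logarithm of the number of choices is at most $C\sum_{M\le N}M\log(CN/M)\le CN$. ∎

**Lemma 3.** *There is $c_2>0$ such that, if $N$ is large and $\rho(N)\ge N^{-\beta}$, then*
$$\Pi\big[\mathcal C\cap\{\|f-f_0\|_1\le c_2\rho(N)\}\big]\le e^{-c_2N}.$$

*Proof.* Let $\mathcal A=\mathcal C\cap\{\|f-f_0\|_1\le\eta\rho(N)\}$. We will choose a small constant $\eta$ and then a large constant $\Lambda$.

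The hypothesis gives $t\le N^{2\beta}$ and $(1+\sigma N)^{2r}\le N^\beta$. By the endpoint argument of Lemma 1, $k^{-\beta}w_k\le C$ for $1\le k\le2N$. So $g_1=K^{-1}S_Nf_0$ satisfies $\|g_1\|_2\le C_2$, where we also take $C_2\ge\|f_0\|_2$. On $\mathcal A$, (15) gives $\|S_Ng-g_1\|_1\le C\eta\le1/8$. Fix $\delta_0$ with $C_2(3\delta_0)^{1/2}=1/8$.

*Case $tN\le\Lambda$.* Suppose $g$ is supported in an interval of length $\delta_0$. For large $N$, $S_Ng$ then has integral at least $1/2$ over the $\delta_0$-neighborhood of that interval. On $\mathcal A$ this integral is at most $1/4$. Hence on $\mathcal A$ the range of $W$ over $[0,2t]$ exceeds $\delta_0$. The probability of that is at most

$$4\exp\{-\delta_0^2/(16t)\},\tag{17}$$

which is at most $4\exp\{-\delta_0^2N/(16\Lambda)\}$.

*Case $tN>\Lambda$.* On $\mathcal A\cap\mathcal E_N$ we have $\|g-g_1\|_1\le1/4$ if $\Lambda$ is large. The set $\{g\ge1/2\}$ carries at least half the mass of $g$, so by the Cauchy–Schwarz inequality its measure is at least $12\delta_0$. On this set $L\ge t/2$.

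Work under $Q_{\xi,\zeta,\ell}$. At least half of the set lies on one side of $\zeta$. We treat the right side, the left being symmetric. Let $z_1$ be the first point at or after $\zeta$ where $L\ge t/2$, and let $z_{j+1}$ be the first such point at or after $z_j+1/N$. These are stopping times. On our event, the first $J=\lceil\delta_0N\rceil$ blocks $[z_j,z_j+1/N]$ lie in $[0,1]$.

Fix a smooth, nonzero $\chi\ge0$ with compact support in $(0,1)$, and let $\chi_j(z)=\chi\{N(z-z_j)\}$. Because $K^{-1}$ is a differential operator, the functions $K^{-1}\chi_j$ have disjoint supports. They are bounded by $C(1+\sigma N)^{2r}$. Thus

$$\sum_{j\le J}\big|\langle L,\chi_j\rangle-T\langle f_0,K^{-1}\chi_j\rangle\big|=T\sum_{j\le J}\big|\langle f-f_0,K^{-1}\chi_j\rangle\big|\le C\eta(t/N)^{1/2}.$$

The bound persists if $T$ on the left is replaced by the nearest point $T'$ of a fixed grid of mesh $\eta(t/N)^{1/2}(1+N)^{-2r}$ in $[t,2t]$. This grid has polynomially many points in $N$. For some grid point, therefore, at least half the indices $j\le J$ satisfy

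$$\big|\langle L,\chi_j\rangle-T'\langle f_0,K^{-1}\chi_j\rangle\big|\le C\eta\,t^{1/2}N^{-3/2}.\tag{18}$$

Fix $T'$ and condition on the process up to $z_j$, where $\ell_j=L(z_j)\ge t/2$. Put $X(z)=\int_z^{z_j+1/N}\chi_j$. Integration by parts shows that $\langle L,\chi_j\rangle$ is a known quantity plus

$$2\sqrt{\ell_j}\int X\,d\widetilde W+2\int X\big(\sqrt L-\sqrt{\ell_j}\big)\,d\widetilde W,$$

with integrals over the block. The first term is normal, with standard deviation at least $ct^{1/2}N^{-3/2}$. Within the block,
$$E\big(\sqrt L-\sqrt{\ell_j}\big)^2\le E(L-\ell_j)^2/\ell_j\le C/N,$$
so the second term has variance at most $CN^{-4}$.

The conditional probability of (18) is therefore at most $C\eta+C/(\eta^2\Lambda)$. Choose $\eta$ and then $\Lambda$ to make this at most $1/16$. The probability that half the indices satisfy (18) is then at most $2^J16^{-J/2}=2^{-J}$. Summing over the grid and the two sides gives $Q_{\xi,\zeta,\ell}(\mathcal A\cap\mathcal E_N)\le e^{-cN}$.

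It remains to integrate over $\ell$. The inverse local time of $B$ at $\zeta$, started from $\zeta$, has Laplace transform $\exp\{-\ell/G_s(\zeta,\zeta)\}$. Taking $s=1/t$ in (3) gives
$$Q_{\xi,\zeta,\ell}(T\le2t)\le e^2\exp\{-c\ell/(1+t)\}.$$
Take the geometric mean of the two bounds and integrate in (12). Since $t\le N^{2\beta}$, this gives $\Pi(\mathcal A\cap\mathcal E_N)\le e^{-c'N}$. Lemma 2 handles $\mathcal A\setminus\mathcal E_N$. ∎

*Completion of the proof.* Put $N_n=n^{1/(2\beta+1)}$ and $\varepsilon_n=N_n^{-\beta}$, so that $n\varepsilon_n^2=N_n$. On the set of Lemma 1 with $N=\lceil N_n\rceil$, we have $E_{f_0}\prod_i(f_0/f)(y_i)\le e^{CN_n}$. By the inequalities of Jensen and Markov, with probability tending to one,

$$\int\prod_i(f/f_0)(y_i)\,d\Pi\ge e^{-C_0N_n}.\tag{19}$$

Call a quantity negligible if it is $O\{e^{-(C_0+1)N_n}\}$. All but $O(N_n^2)$ cells have negligible total prior mass. By (19), it suffices to find in each remaining cell a test of $f_0$ against $\{\|f-f_0\|_1>C_*\varepsilon_n\}$ with negligible errors, after removing a set of negligible prior mass.

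Suppose $\rho(N)\le(N/n)^{1/2}$. For each ball of Lemma 2 choose a member $f_1$, and compare the empirical frequency of $\{f_1>f_0\}$ with its probability under $f_0$. Hoeffding's inequality and a union bound give a test with errors at most $e^{-N}$ against

$$\mathcal C\cap\mathcal E_N\cap\{\|f-f_0\|_1>C_3(N/n)^{1/2}\}.\tag{20}$$

Take $C_3\ge c_2$. Let $A_1=2(C_3/c_2)^2$ and $N_*=A_2N_n$, with $A_2\ge A_1$ a large constant. If $\rho(N_*)\le(N_*/n)^{1/2}$, then (20) with $N=N_*$ settles the cell, with $C_*=C_3A_2^{1/2}$.

Otherwise there is $N>N_*$ with $\rho(N)=(N/n)^{1/2}$. By (20), only the set $\mathcal C\cap\{\|f-f_0\|_1\le C_3\rho(N)\}$ remains. Put $N'=N/A_1\ge N_n$.

If $\max(\sigma,t)N'\ge1$, then $\rho(N')\ge(A_1/2)^{1/2}\rho(N)$, so $c_2\rho(N')\ge C_3\rho(N)$. Also $\rho(N')\ge\rho(N)\ge\varepsilon_n\ge(N')^{-\beta}$. By Lemma 3 the remaining set has prior mass at most $e^{-c_2N'}$. This is negligible for large $A_2$.

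If $\max(\sigma,t)N'<1$, then (17) is negligible for large $A_2$. Outside that event the path stays in an interval of length $\delta_0$. Since $\sigma<1/N_n\to0$, $f$ gives mass at least $1/2$ to an interval of length $3\delta_0$, to which $f_0$ gives at most $1/8$. The Kolmogorov–Smirnov test separates all such $f$ from $f_0$ with errors at most $2e^{-cn}$, which are negligible. ∎

**Proof of Theorem 4:**

It is NP-complete to decide whether a finite induced subgraph of the square lattice has a Hamiltonian path (Itai, Papadimitriou and Szwarcfiter, 1982; Papadimitriou and Vazirani, 1984). We may take the graph to be connected, with $n$ vertices in $\{1,\dots,n\}^2$. Multiply the vertices by $h=1/(2n)$ to obtain the data.

Let $\ell(\omega)=\sum_j|y_{\omega(j+1)}-y_{\omega(j)}|$ and $\ell_0=(n-1)h$. Hamiltonian paths have $\ell(\omega)=\ell_0$, and all other orderings have $\ell(\omega)\ge\ell_0+(\sqrt2-1)h$. Write $m(y)=\sum_\omega m_\omega$ according to the ordering of the $x_i$, and put $\kappa_0=\sqrt{2\lambda}=n^3$.

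The bivariate kernel satisfies $k_\sigma(y,z)\le C\sigma^{-2}e^{-|y-z|/(2\sigma)}$ everywhere, and $k_\sigma(y,z)\ge c\sigma^{-2}$ when $|y-z|\le\sigma$.

*Upper bound.* Let $D$ be the length of the polygon through the $z_i=B_{Tx_i}$ in latent order. Folding does not increase distances. By the Cauchy–Schwarz inequality, $D\le(TX)^{1/2}$, where $X\sim\chi^2_{2n-2}$ is the sum of the squared standardized increments and is independent of $T$. Thus $\kappa_0D\le\lambda T+X/2$, which is $\mathrm{Ga}(n,1)$. It follows that $Ee^{(\kappa_0-1)D}\le\kappa_0^n$.

Since $\ell(\omega)\le D+2\sum_i|y_i-z_i|$ and $\kappa_0\le1/(4\sigma)$,

$$m_\omega\le n^{Cn}\exp\{-(\kappa_0-1)\ell(\omega)\}.$$

The orderings that are not Hamiltonian paths therefore contribute at most $n^{Cn}\exp(-\kappa_0\ell_0-n^2/5)$ in total.

*Lower bound.* Let $\omega$ be a Hamiltonian path. The spacings have density $\lambda e^{-\lambda T}T^{-n}$, and the reflected transition density exceeds the free one. Restrict to
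$$|z_i-y_i|\le\sigma,\qquad d_0,d_n\le\sigma,\qquad h/\kappa_0\le d_j\le h/\kappa_0+\sigma\quad(1\le j<n).$$
Then $T\le1$, and each of $\lambda T$ and $\sum_j|z_{\omega(j+1)}-z_{\omega(j)}|^2/(2d_j)$ is at most $\kappa_0\ell_0/2+n$. Hence $m_\omega\ge n^{-Cn}e^{-\kappa_0\ell_0}$.

For large $n$ the two bounds differ by a factor greater than $e^{n^2/6}$. An approximation of $m(y)$ within a factor $2^n$ therefore decides whether a Hamiltonian path exists.

When one exists, the posterior gives Hamiltonian paths probability $1-o(1)$. A sampler accurate to $1/4$ would then return one with probability greater than $1/2$, and its output can be checked in polynomial time. This would imply $\mathrm{NP}=\mathrm{RP}$. ∎
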